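# The price of directed sensing in formation control: lower bounds over all orientations and edge gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theran, Zelazo, Dewar and Schulze proved that every generically rigid graph has an admissible orientation, and proposed stabilizing directed formations by tuning nonnegative scalar edge gains. We prove limits on this approach. In every dimension $d\ge2$, and for infinitely many $n$, we construct a minimally rigid graph on $n$ agents and an open set of targets at which no orientation is stable with equal gains, although the undirected controller converges at rate at least $n^{-O(1)}$. For $d\ge3$, the best local convergence rate at these targets, over all orientations and all constant scalar edge gains in $[0,1]$, is $\exp(-n^{1/2+o(1)})$. Nonnegative gains that stabilize any orientation must differ by a factor of at least $\exp(n^{1/2-o(1)})$. In the plane, the corresponding bounds are $n^{-\Theta(\log n)}$ and $n^{\Omega(\log n)}$.

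## I. Introduction

In distance-based formation control, a team of agents must reach a shape specified by some of their pairwise distances. When both ends of every edge act on its error, the gradient controller of [1] is locally exponentially stable at the generic targets of a rigid graph [2]. Its rate is set by the smallest nonzero singular value of the rigidity matrix.

Under *directed sensing*, only one end of each edge acts. Persistence [3] describes when such an assignment is kinematically consistent. For minimally persistent planar formations, [4] and [5] obtain stabilizing gain matrices from nested nonzero principal minors, in the manner of Fisher and Fuller [6]. That technique separates time scales, but does not say how much separation is necessary. Scaling laws for stability margins and disturbance amplification are known for lattices and platoons with a prescribed interaction structure [7], [8].

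The closest work is that of Theran, Zelazo, Dewar and Schulze [9], which builds on [10]. They characterize local stability through an edge operator and show that a fixed orientation can be stable at one target and unstable at another. They also prove that every rigid graph has an *admissible* orientation, one whose edge operator is generically invertible. Finally, they give a semidefinite program for nonnegative edge gains. A designer who may choose both the orientation and the gains is led to ask:

> *If the undirected controller converges quickly at a target, can some orientation, with suitable edge gains, converge at a comparable rate?*

We show that the answer is no, even if "comparable" allows any polynomial loss in the number $n$ of agents. The loss can be $\exp(n^{1/2-o(1)})$ in dimension at least three, and $n^{\Omega(\log n)}$ in the plane. The same bounds hold for the ratio of the largest gain to the smallest in every stable design. In particular, admissibility cannot be replaced by stability at a prescribed generic target in the existence theorem of [9]. We also give gains showing that the rate estimates are tight for our examples. All results concern local convergence with constant, nonnegative, scalar edge gains.

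The proof has three parts. First, a pair of collinear edges forces the orientation of a large feedback loop without making the framework nearly flexible. Second, we build a small subformation, called a gate, that averages its inputs at steady state but amplifies them on its own time scale, whatever its gains are. Stability then forbids any signal path with many gates on one time scale and few slower gates. Third, we wire the gates so that avoiding such paths requires many time scales.

*Notations.* The dimension $d$ is fixed, and implied constants depend only on $d$. A quantity is *moderate* if its size is at most $n^{O(1)}$. We write $a\cdot b$ for the Euclidean inner product and $a\times b$ for the cross product. We identify $\mathbb R^2\subseteq\mathbb R^3\subseteq\cdots$ by appending zeros.

## II. Convergence Rates under Directed Sensing

Let $\mathcal G=(\mathcal V,\mathcal E)$ be minimally $d$-rigid on $n$ vertices, so that $|\mathcal E|=dn-\binom{d+1}2$. Given an orientation, gains $w_{ij}\ge0$, and target squared lengths $m^*_{ij}$, the weighted directed controller of [9] is
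$$\dot p_i=\sum_{\overrightarrow{ij}}w_{ij}\big(\|p_i-p_j\|^2-m^*_{ij}\big)(p_j-p_i).\tag{1}$$
From now on $p$ denotes the target. Let $R$ be its rigidity matrix, and let $\overrightarrow R$ keep only the entries of the tail in each row. Put $Z=2R\overrightarrow R^\top$ and $W=\operatorname{diag}(w)$. When $R$ has independent rows, the linearized edge dynamics have matrix $-ZW$ on $\mathbb R^{\mathcal E}$.

**Definition II.1 (Rates).** A *design* is an orientation together with nonnegative gains. Its *rate* $\rho$ is the least real part of an eigenvalue of $ZW$, and it is *stable* if $\rho>0$. We write $\overrightarrow\rho(p)$ for the largest rate of a design with gains in $[0,1]$. The rate of the undirected controller with unit gains is $\rho_0(p)=\lambda_{\min}(2RR^\top)$.

At a generic target, stability in this sense is equivalent to local exponential stability of (1) [9, Thm. II.7]. Our main result is the following.

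**Theorem II.2 (The price of directed sensing).** *Fix $d\ge2$. There is a constant $C$ such that, for infinitely many $n$, there are a minimally $d$-rigid graph $\mathcal G$ on $n$ vertices and a nonempty open set $U$ of targets with the following properties, uniformly for $p\in U$.*

*(a) All distances between agents lie in $[n^{-C},n^C]$, and $\rho_0(p)\ge n^{-C}$.*

*(b) Every stable design satisfies*
$$\frac{\max_e w_e}{\min_e w_e}\ \ge\ \begin{cases}\exp(n^{1/2-o(1)}),&d\ge3,\\ n^{\Omega(\log n)},&d=2.\end{cases}$$

*(c) The best directed rate is*
$$\overrightarrow\rho(p)=\begin{cases}\exp(-n^{1/2+o(1)}),&d\ge3,\\ n^{-\Theta(\log n)},&d=2.\end{cases}$$

Part (b) gives at once:

**Corollary II.3 (Stable orientations need not exist).** *For every $d\ge2$, there are a minimally $d$-rigid graph and a nonempty open set of targets at which no orientation is stable with equal gains.*

Part (c) also limits the semidefinite program of [9]. Its optimal margin is at most $2|\mathcal E|\overrightarrow\rho(p)$ for every orientation.

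### A. Reduction to networks

A *network* is a directed graph whose vertices are either *free*, with out-degree $d$, or *anchors*, with out-degree zero. We call its given orientation the *reference orientation*. Any orientation in which all free vertices have out-degree $d$ is *balanced*.

From a network we build $\mathcal G$ as follows. Take $\binom{d+1}2+1$ disjoint copies and a *base* clique on $d$ further vertices. Join every anchor to every base vertex, and forget the orientation. The result has $dn-\binom{d+1}2$ edges.

For a balanced copy, let $L$ be the principal block of $2\overrightarrow R^\top WR$ on its free vertices.

**Lemma II.4.** *In a stable design on $\mathcal G$, all gains are positive and some copy is balanced. Every eigenvalue of its matrix $L$ is an eigenvalue of $ZW$.*

*Proof.* Since $ZW$ is invertible, the gains are positive and $\overrightarrow R$ has independent rows. So all out-degrees are at most $d$. Their total shortfall from $d$ is $\binom{d+1}2$, which is less than the number of copies. Hence some copy is balanced.

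This copy has $d$ edges per free vertex, so all its edges have free tails. Thus $\overrightarrow R^\top W$ maps its edge coordinates into the coordinates of its free vertices, and $R$ maps these back. The two spaces have equal dimension, so the two compositions have the same spectrum. ∎

### B. The response of one vertex

Each edge $e$ of our networks carries a nonzero vector $q_e$. A *realization* is a configuration in which each edge $e=ij$ has $p_i-p_j$ equal to a nonzero multiple of $q_e$. Put $\hat w_e=2w_e\|p_i-p_j\|^2/\|q_e\|^2$.

Let $u$ be a displacement that vanishes at the anchors. The *reading* of $e=\overrightarrow{ij}$ is $\omega_e=q_e\cdot u_j$. The equation $(sI+L)u=0$ at a free vertex $v$ is
$$(sI+M_v)u_v=\sum_e\hat w_eq_e\omega_e,\qquad M_v=\sum_e\hat w_eq_eq_e^\top,\tag{2}$$
where both sums run over the out-edges of $v$.

We specify a free vertex by listing $r\in\{2,3\}$ out-edges with independent vectors, spanning a subspace $S_v$. The vertex then receives $d-r$ *completing edges* to new anchors, whose vectors form a basis of $S_v^\perp$. For these we use a cross product and coordinate vectors. Equation (2) forces $u_v\in S_v$.

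Let $M_v'$ be the restriction of $M_v$ to $S_v$, and define
$$\tau_v=\operatorname{tr}(M_v')^{-1},\qquad \pi_v=\frac1{\det(I+s(M_v')^{-1})}.$$
For $s\ge0$ we have $\pi_v\ge(1+s\tau_v)^{-r}$. For a set $T$ of listed edges, let $u_T$ be the shortest vector with $q_e\cdot u_T=\omega_e$ for all $e\in T$.

**Lemma II.5.** *For positive gains and $s\ge0$, the solution of (2) is a convex combination of the vectors $u_T$, with weights independent of the readings. The full set has weight $\pi_v$. The sets of size $r-1$ have total weight $s\tau_v\pi_v$.*

This is a form of Jacobi's formula for least squares (see [11]). A proof is in Appendix A.

## III. Gates and Feedback

In this section the orientation is the reference one and the gains are arbitrary positive numbers. Displacements satisfy (2), and inequalities are for real $s\ge0$.

### A. Relays and links

Let $b,b'$ be independent vectors with $0\le b\cdot b'\le\|b\|^2$. A *relay from $b$ to $b'$* is a free vertex $v$ with an input edge of vector $b$ and an edge of vector $b'-b$ to a new anchor. If the input reading is $\omega$, each value $b'\cdot u_T$ is $\omega$, $\omega\, b\cdot b'/\|b\|^2$ or $0$. By Lemma II.5,
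$$b'\cdot u_v=\theta\omega,\qquad \pi_v\le\theta\le1.\tag{3}$$

Now let $b,c$ be neither parallel nor orthogonal. Define a sequence $b_0=b,b_1,\dots,b_l=c$ as follows.

- If $d=2$, let $l=2$ and $b_1=c-(b\cdot c/\|b\|^2)b$.
- If $d\ge3$ and $b,c\in\mathbb R^3$, let $l=3$, $b_1=b\times(c+b\times c)$ and $b_2=b_1\times c$.

Consecutive vectors satisfy the relay condition. A *link of type $(b,c)$* from $v$ to $v'$ is a directed path from $v$ to $v'$ through $l$ relays, with edge vectors $b_l,\dots,b_0$ in that order. It gives $v$ an out-edge with vector $c$ and reading $\theta\, b\cdot u_{v'}$, where $0\le\theta\le1$, and $\theta=1$ at $s=0$.

### B. Gates

Fix integers $\kappa\ge128$ and $\Delta\ge2$, and put
$$\mathbf x=(1,0,0),\quad \mathbf y=(1,1,0),\quad \mathbf z=(0,0,1),\quad o=\kappa\mathbf x+\mathbf y.$$
A *port* is an anchor, or a free vertex with $S_v=\operatorname{span}(\mathbf x,\mathbf y)$. Its *signal* is $\sigma_v=o\cdot u_v$.

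For $d\ge3$, let $\beta_1=1-1/\Delta$ and $\beta_2=1/\Delta$, and set
$$\begin{aligned}a_1&=\beta_1o+\kappa\mathbf z,& a_2&=\beta_2o-\kappa\mathbf z,& a_3&=\mathbf x+\mathbf y,\\ c_1&=\tfrac15(6,3,0),& c_2&=\tfrac15(-1,2,0),& c_3&=a_3-\mathbf x/\kappa.\end{aligned}$$
Thus $a_1+a_2=o$, $c_1+c_2=\mathbf y$ and $c_1\cdot c_2=0$.

**Definition III.1 (Gate).** For $d\ge3$, a *gate* with input ports $v_1,v_2$ consists of three vertices and their links:

- $f'$ has a link of type $(a_i,c_i)$ to $v_i$, for $i=1,2$.
- $f$ has edges with vectors $a_1,a_2,\mathbf y$ to $v_1,v_2,f'$, respectively.
- $g$ has an edge with vector $a_3$ to $f$, and a link of type $(\mathbf y,c_3)$ to $f$.

For $d=2$ there is one input $v_1$, we put $\beta_1=1$, and we omit $f'$. The vertex $f$ has an edge with vector $o$ and a link of type $(o,\mathbf y)$, both to $v_1$. The vertex $g$ is unchanged.

The *output* of the gate is the port $g$, and its *lag* is $\tau=\tau_f+\tau_g$.

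**Theorem III.2 (Every lag amplifies).** *The output signal of a gate is $\sum_iG_i(s)\sigma_{v_i}$, where $G_i$ is rational and $G_i(0)=\beta_i$. For all positive gains and all $s\ge0$,*
$$G_i(s)\ge\beta_i\Phi(s\tau),\qquad \Phi(t):=\frac{1+\kappa\min(1,t)/4}{(1+t)^5}.$$

*Proof.* The gate sees its inputs only through $\alpha_i=\beta_i\sigma_{v_i}$. By linearity, we may assume that these are nonnegative. Put $\alpha=\sum_i\alpha_i$, and let $\gamma$ be the reading of the edge of $f$ with vector $\mathbf y$.

We have $0\le\gamma\le\alpha$, and $\gamma=\alpha$ at $s=0$. For $d=2$ this is the property of a link. For $d\ge3$ it also uses $c_1\cdot c_2=0$, which splits (2) at $f'$ into two scalar equations.

At $f$, write $X_T=\mathbf x\cdot u_T$ and $Y_T=\mathbf y\cdot u_T$. There are four cases.

1. For the full set, $X_T=(\alpha-\gamma)/\kappa$ and $Y_T=\gamma$.
2. For $T=\{a_1,a_2\}$, or $T=\{o\}$ in the plane, $u_T$ equals $\alpha o/\|o\|^2$ plus a multiple of $\mathbf z$. So $X_T\ge\alpha/(2\kappa)$ and $Y_T\ge0$.
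3. For $d\ge3$ and $T=\{a_i,\mathbf y\}$, we have $Y_T=\gamma$. The orthogonal projection of $\mathbf x$ onto the span of $T$ is
$$\frac{(1+\beta_i^2,\,1,\,\pm\beta_i)}{2+\beta_i^2}=\frac{\mathbf y+\beta_i(a_i-\beta_i\mathbf y)/\kappa}{2+\beta_i^2}.$$
Hence $X_T=\big(\gamma+\beta_i(\alpha_i-\beta_i\gamma)/\kappa\big)/(2+\beta_i^2)\ge\gamma/6$.
4. For $|T|\le1$, the vector $u_T$ is a nonnegative multiple of an edge vector, so $X_T,Y_T\ge0$. For $T=\{\mathbf y\}$ we have $X_T=\gamma/2$.

All these values are nonnegative, and $X_T\ge\gamma/(2\kappa)$ whenever exactly one edge is missing. Let $X=\mathbf x\cdot u_f$, $Y=\mathbf y\cdot u_f$ and $t_v=\min(1,s\tau_v)$. Lemma II.5 gives
$$X\ge\frac{\pi_f}{\kappa}\Big(\alpha-\gamma+\frac{t_f\gamma}2\Big),\qquad Y\ge\pi_f\gamma.\tag{4}$$

The readings at $g$ are $X+Y$ and $\theta Y$, with $0\le\theta\le1$. Put $\chi=\kappa^2-\kappa+1$, so that $o=c_3+\chi(a_3-c_3)$. For the full set at $g$,
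$$o\cdot u_T=\theta Y+\chi\big(X+(1-\theta)Y\big).$$
Both $o\cdot a_3/\|a_3\|^2$ and $o\cdot c_3/\|c_3\|^2$ exceed $\kappa/4$, so each singleton has $o\cdot u_T\ge\kappa\theta Y/4$. Since $\chi\ge1+\kappa/4$, it follows that
$$\sigma_g\ge\pi_g\big(\chi X+(1+\kappa t_g/4)Y\big).$$
Substituting (4) and using $\chi/\kappa\ge1+\kappa/2$, we obtain
$$\sigma_g\ge\pi_f\pi_g\,\alpha\big(1+\kappa(t_f+t_g)/4\big)\ge\alpha\,\Phi(s\tau).$$
At $s=0$ we have $X=0$, $Y=\alpha$ and $\sigma_g=\alpha$. ∎

Since $(1+t)^5\le1+31t$ on $[0,1]$, we have
$$\Phi(t)\ge\max\Big(1,\frac{\kappa t}{128}\Big)\quad(0\le t\le1),\qquad \Phi(t)\ge\frac{\kappa}{128\,t^5}\quad(t\ge1).\tag{5}$$

### C. Closing the loop

A *circuit* is a sequence of gates. Each input is a new anchor, a *source* port $z_0$, or the output of an earlier gate. The last output is the *sink*.

Let $H(s)$ be the sink signal when $\sigma_{z_0}=1$. It is the sum, over all routes from the source to the sink, of the product of the $G_i(s)$ along the route. All terms are nonnegative, so **any single route gives a lower bound on $H(s)$**.

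Let $o^\perp=(-1,\kappa+1,0)$ and $c_0=o+o^\perp$. Add two vertices $z_1,z_2$, called *breakers*. Add links of type $(o,c_0)$ from $z_1$ to the sink, from $z_2$ to $z_1$, and from $z_0$ to $z_2$. Make $z_0$ a relay from $c_0$ to $o$. Give each breaker an edge with vector $o$ to a new anchor. This completes the network.

Let the edge of $z_i$ with vector $c_0$ have weight $\hat w$ and reading $\omega$. Solving (2) gives
$$\sigma_{z_i}=\psi_i(s)\,\omega,\qquad \psi_i(s)=\frac{s\,\hat w\|o\|^2}{\det(sI+M'_{z_i})}.\tag{6}$$
The *loop gain* $\ell(s)$ is the product of $H$, $\psi_1$, $\psi_2$, and the factors (3) of the at most ten relays outside the gates.

**Lemma III.3.** *At a realization, the reference orientation satisfies*
$$\det(sI+L)=(1-\ell(s))\prod_v\det(sI+M_v),\qquad \operatorname{tr}L^{-1}=\sum_v\operatorname{tr}M_v^{-1}.\tag{7}$$
*Every other balanced orientation reverses both non-anchor edges at each breaker, and its matrix $L$ is singular at a realization.*

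*Proof.* Every directed cycle passes through both breakers. So $L$ differs from a block triangular matrix with diagonal blocks $M_v$ by one term of rank one, the reading of the $c_0$ edge of $z_1$. The matrix determinant lemma gives the first identity. By (6), $\ell(s)=O(s^2)$ near zero, and logarithmic differentiation gives the second.

In another balanced orientation, the reversed edges form a nonempty subgraph with equal in-degrees and out-degrees. They therefore contain a directed cycle. Each breaker then has two parallel out-edges, so its block row of $L$ has rank less than $d$. ∎

## IV. Circuits That Need Many Time Scales

### A. The circuits

For $d=2$, the circuit is a chain of $N\ge2^{28}$ gates, with $\kappa=N$. Then $n=\Theta(N)$.

For $d\ge3$ we need an acyclic graph whose long paths survive repeated deletions. We call its vertices *nodes* and its edges *arcs*.

**Lemma IV.1.** *Let $h\ge2$, $k=2^h$, $N=k^h$ and $\Delta=4hk^7$. There is a directed graph on $\{1,\dots,N\}$, with increasing arcs and in-degrees less than $\Delta$, and a family of node sets called cores, with the following properties.*

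*(a) In a core $Y$, each node $v$ other than the first has a predecessor in $Y$. Call the arc from the largest such predecessor the entry arc of $v$. For any nonempty set $A$ of these nodes, some directed path in $Y$ contains the entry arcs of $t\ge|A|/(h(2h+2)^h)$ nodes of $A$ and has at most $(2h+2)t$ arcs.*

*(b) The set $Y_0$ of all nodes is a core. Given successive sets $A_j\subseteq Y_j$, one can choose cores $Y_{j+1}\subseteq Y_j\setminus A_j$, one at a time, so that*
$$N-|Y_{j+1}|\le2k^2(|A_0|+\dots+|A_j|).$$

The proof is in Appendix B. It combines expanders at all scales, as in the depth-robust graphs of Erdős, Graham and Szemerédi [12], with pruning of the kind used by Leighton and Maggs [13].

Add a node $0$ as a predecessor of each of $1,\dots,N$. Add also a complete binary tree with leaves $1,\dots,N$, directed toward its root. Its depth is $h^2$.

The output of node $0$ is $z_0$. Every other node is replaced by a chain of gates, as in the in-degree reduction of [14]. If the node has predecessors $x_1>\dots>x_\delta$, its chain has $2\delta$ gates:

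- The first input of each gate is the preceding output in the chain, or a new anchor for the first gate.
- The second input of gate $2j-1$ is the output of $x_j$.
- The second input of gate $2j$ is a new anchor.

The output of the node is that of its last gate, and the output of the root is the sink. We take
$$\kappa=512(16\Delta)^{2h+2}.$$
Since $N=2^{h^2}$ and $\Delta=2^{O(h)}$, we have $n=N2^{O(h)}$, and $\kappa$ is moderate.

From now on, $\mathcal G$ is the graph built from these networks as in Section II-A.

**Lemma IV.2.** *There is a configuration $p^0$ of $\mathcal G$ that realizes every copy, in which all distances between vertices and their reciprocals are moderate, and at which $R$ has a right inverse of moderate norm. In particular, $\mathcal G$ is minimally $d$-rigid.*

The proof is in Appendix C. It also shows that, with unit gains, all $M_v$ and $M_v^{-1}$ are moderate at $p^0$.

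### B. The lower bound

The *spread* $K$ of a copy is the ratio of the largest to the smallest eigenvalue among all its matrices $M_v$.

**Theorem IV.3 (Stability forces a large spread).** *Consider a copy at $p^0$ with the reference orientation and positive gains. If $L$ has no negative real eigenvalue, then $\log K\ge n^{1/2-o(1)}$ for $d\ge3$, and $\log K=\Omega(\log^2n)$ for $d=2$.*

*Proof.* Scale the gains so that all eigenvalues of the $M_v$ lie in $[1/K,1]$. Every lag then lies in $[1,5K]$. Since $\ell(0)=0$, equation (7) and the hypothesis give $\ell(s)<1$ for all $s>0$.

Let $1/(5K)\le s\le1$. Evaluating the quadratic form of $M_{z_i}$ on $o^\perp$ shows that $\hat w\|o\|^2\ge1/K$ in (6). So each breaker factor is at least $(5K)^{-2}$. The same bound holds for each relay factor, by (3). Hence
$$H(s)<(5K)^{24}\qquad\text{for }1/(5K)\le s\le1.\tag{8}$$

*The case $d\ge3$.* An arc $(x,v)$ determines a route from the output of $x$ through a final segment of the chain of $v$. The product of the weights $\beta_i$ on this route is at least
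$$\Delta^{-1}(1-1/\Delta)^{2\Delta}\ge1/(16\Delta).$$
Call a gate *exposed* in a core $Y$ if it lies on the route of an arc with both ends in $Y$. The route of an entry arc contains all exposed gates of its head. Shrinking $Y$ exposes no new gate.

Put $T_j=5K2^{-j}$, and let $J$ be the last index with $T_J\ge1$. We construct cores $Y_j$ whose exposed gates all have lag at most $T_j$. Start with all nodes. Given $Y_j$, let $A_j$ consist of its nodes that have an exposed gate of lag greater than $T_{j+1}$. Obtain $Y_{j+1}$ from Lemma IV.1(b).

Suppose that $j\le J$ and $A_j\ne\emptyset$. Take $s=1/T_j$ and the path given by Lemma IV.1(a). By (5), every gate on its route has $\Phi(s\tau)\ge1$, and at least $t$ of them have $\Phi(s\tau)\ge\kappa/256$. The product of the $G_i(s)$ along the route is therefore at least
$$\Big(\frac{\kappa}{256}(16\Delta)^{-(2h+2)}\Big)^t=2^t.$$

Extend the path backward to node $0$ and forward to the root. Node $0$ enters each chain at its next-to-last gate, so this adds at most $2+4h^2$ gates. Each contributes at least $\Delta^{-1}(1+5K)^{-5}$. Now (8) gives $t=O(h^2\log(\Delta K))$, and so
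$$|A_j|\le2^{O(h\log h)}\log(\Delta K).$$

Since $T_{J+1}<1$, the core $Y_{J+1}$ exposes no gate, so it has at most one node. Also $J+1=O(\log(2K))$. Lemma IV.1(b) yields
$$N-1\le2^{O(h\log h)}\log^2(\Delta K).$$
As $N=2^{h^2}$, this gives $\log K\ge n^{1/2-o(1)}$.

*The case $d=2$.* Write the lags as $\kappa^{x_i}$, so that $0\le x_i\le\bar x:=\log_\kappa(5K)$. Let $\nu(x)$ count the indices with $x_i>x$, and let $F(x)=\sum_i\max(0,x_i-x)$.

Take $s=\kappa^{-x}$ with $0\le x\le\bar x$. By (5) and $\kappa\ge2^{28}$, a gate with $x_i>x-\frac12$ contributes a factor of at least $\kappa^{1/4-5\max(0,x_i-x)}$. Every other gate contributes at least $1$. So (8) gives
$$\nu(x-\tfrac12)\le20F(x)+96\bar x,$$
and hence
$$F(x-\tfrac12)\le F(x)+\tfrac12\nu(x-\tfrac12)\le11F(x)+48\bar x.$$
Start from $F(\bar x)=0$ and descend in steps of $\frac12$ to some $x\in[0,\frac12)$. There $F(x)\le5\bar x\,11^{2\bar x}$ and $\nu(x-\frac12)=N$. Thus $N\le200\,\bar x\,11^{2\bar x}$, so $\bar x=\Omega(\log N)$. Since $\kappa=N$, the claim follows. ∎

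## V. Matching Gains and Generic Targets

### A. Gains that attain the bound

**Theorem V.1 (A matching design).** *We have $\overrightarrow\rho(p^0)\ge\exp(-O(\sqrt n\log^2n))$ for $d\ge3$, and $\overrightarrow\rho(p^0)\ge n^{-O(\log n)}$ for $d=2$.*

*Proof.* Use the reference orientation in each copy. Direct the remaining edges from the anchors to the base, and acyclically within the base, with unit gains. Then $ZW$ is block triangular. Its blocks for anchors and base vertices are positive definite with moderate inverses. It remains to treat one copy.

Give all edges of the $j$th gate, including those of its links, a gain $\epsilon_j\le1$. Give the $c_0$ edge of $z_1$ a gain $\epsilon\le1$, and all other edges gain $1$.

In terms of $\zeta_j=s/\epsilon_j$, each $G_i$ is a sum of boundedly many terms. Each term is a moderate constant times a bounded, positive number of factors $1/(\zeta_j+\mu)$, where $\mu>0$ and $1/\mu$ are moderate. Since $\sum_iG_i(0)=1$, there is a moderate $\Lambda\ge2$ such that
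$$\Gamma_j:=\sum_i|G_i(s)|\le\min\{\Lambda,\ 1+\Lambda|\zeta_j|,\ \Lambda/|\zeta_j|\}\qquad\text{for }\operatorname{Re}\zeta_j\ge-1/\Lambda.$$
We bound $H$ on the half-plane $\operatorname{Re}s\ge-\min_j\epsilon_j/\Lambda$.

For $d\ge3$, take $\epsilon_j=e^{-j/\sqrt n}$. Then $\Gamma_j\le1+1/n$ unless $1/(n\Lambda)\le|\zeta_j|\le\Lambda$. For a given $s$, only $O(\sqrt n\log n)$ gates are in this range. By induction along the circuit,
$$|H(s)|\le\prod_j\max(1,\Gamma_j)\le B:=\exp(O(\sqrt n\log^2n)).$$

For $d=2$, give the group of gates $2^i\le j<2^{i+1}$ the gain $(n\Lambda^3)^{i-\lfloor\log_2N\rfloor}$. The gates with $|\zeta_j|<1/(n\Lambda)$ contribute at most $e$ in total. If other gates exist, let $i$ be the last group containing them. Its gates contribute at most $\Lambda^{2^i}$, and each of the $2^i-1$ earlier gates contributes at most $1/\Lambda$. So $|H(s)|\le B:=e\Lambda$.

The eigenvalues $\mu_1\le\mu_2$ of $M'_{z_1}$ satisfy $\mu_1\ge\epsilon n^{-O(1)}$ and $\mu_2\ge n^{-O(1)}$. If $\operatorname{Re}s\ge-\mu_1/2$, then $|s|\le|s+\mu_1|$, and (6) gives $|\psi_1(s)|\le\epsilon n^{O(1)}$. The other feedback factors are moderate on a half-plane $\operatorname{Re}s\ge-n^{-O(1)}$.

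Take $\epsilon=1/(Bn^{C'})$ for a large constant $C'$. Then $|\ell(s)|<1$, and every $sI+M_v$ is invertible, on a half-plane
$$\operatorname{Re}s\ge-n^{-O(1)}\min(\epsilon,\min_j\epsilon_j).$$
The theorem follows from (7). ∎

### B. From one target to an open set

The target $p^0$ is not generic. Near it, other balanced orientations become nonsingular and might be stable with a very small rate. A suitable perturbation rules this out.

**Lemma V.2.** *Let $K_0\ge1$. Every neighborhood of $p^0$ contains a nonempty open set on which $\operatorname{tr}L^{-1}<0$ for every copy, every balanced orientation other than the reference one, and all gains in $[1/K_0,1]$.*

The proof is in Appendix D.

*Proof of Theorem II.2.* Lemma IV.2 gives (a) near $p^0$.

Consider a stable design at $p^0$ with gains at most $1$ and rate $\rho$. By Lemmas II.4 and III.3, some copy has the reference orientation, and
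$$\sum_v\operatorname{tr}M_v^{-1}=\operatorname{tr}L^{-1}\le dn/\rho.$$
All $M_v$ are moderate, so $K\le n^{O(1)}/\rho$. Theorems IV.3 and V.1 now give (c) at $p^0$. The function $\overrightarrow\rho$ is continuous, because it is a maximum of a continuous function over a compact set of designs. So (c) holds near $p^0$.

For gains in $[1/K_0,1]$, the spread of the reference orientation at $p^0$ is at most $n^{O(1)}K_0$. By Theorem IV.3, we can choose $K_0$ as large as claimed in (b) so that $L$ has a negative eigenvalue for all these gains, in every copy. By compactness, an eigenvalue with negative real part persists on a neighborhood of $p^0$.

Shrink this neighborhood so that (a) and (c) hold on it, and choose $U$ inside it by Lemma V.2. A real matrix with spectrum in the open right half-plane has an inverse of positive trace. So on $U$, with gains in $[1/K_0,1]$, no balanced orientation of any copy has such a spectrum. Lemma II.4 and a rescaling of the gains give (b). ∎

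## VI. Further Directions

The bounds are tight for our examples, but we do not know whether these examples are the worst possible. In particular, the loss might be exponential in a power of $n$ already in the plane. Our two-input gate uses three out-edges at one vertex, so a planar version needs another idea.

The proof relies on nonnegative scalar gains, and gives no bound for signed or matrix-valued gains. The graphs are large and have unbounded degree. It would be useful to find examples of bounded degree, and the smallest formation with no orientation that is stable with equal gains.

## Appendix A. Proof of Lemma II.5

The case $s=0$ is immediate. Let $s>0$ and work in $S_v$. By Cramer's rule, $\det(sI+M_v')$ and the coordinates of $\det(sI+M_v')\,u_v$ are signed maximal minors of
$$[\,sI\ \ 0\,]+\sum_e\hat w_e\,q_e\,[\,q_e^\top\ \ \omega_e\,].$$
Each weight multiplies a matrix of rank one, so these minors are multiaffine in the weights.

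The coefficient of $\prod_{e\in T}\hat w_e$ in the determinant is
$$C_T=s^{r-|T|}\det(q_e\cdot q_{e'})_{e,e'\in T}>0.$$
Set the weights outside $T$ to zero, and let those in $T$ tend to infinity together. Then $u_v\to u_T$, so the corresponding coefficient in the numerator is $C_Tu_T$.

Thus $u_T$ has weight $C_T\prod_{e\in T}\hat w_e/\det(sI+M_v')$. The last two assertions follow by collecting the terms of degrees zero and one in $s$ in the determinant. ∎

## Appendix B. Proof of Lemma IV.1

*The graph.* For $0\le i\le h$, partition the nodes into consecutive *blocks* of size $k^i$, said to have height $i$. Distinct blocks of height $i$ inside one block of height $i+1$ are *siblings*.

For every $D\ge3$ and every common size of the two sides, there is a $D$-regular bipartite multigraph whose nontrivial singular values are at most $2\sqrt{D-1}$ [15]. Put such a graph, with $D=4k^6$, between each pair of siblings. Direct its edges forward, and merge parallel edges to obtain the arcs. The in-degrees are at most $h(k-1)D<\Delta$. Below, edges are counted with multiplicity.

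Let $I,I'$ be siblings, in either order. The normalized adjacency operator between them differs from averaging by at most $\mu=k^{-3}$ in norm. Applying it to indicator vectors gives two facts.

- **(E1)** If $B\subseteq I'$ and $|B|\le|I'|/4$, then at most $16\mu^2|B|$ nodes of $I$ have at least half of their edges to $I'$ ending in $B$.
- **(E2)** Subsets of $I$ and $I'$ that both have density greater than $1/4$ are joined by an edge.

A block is *live* for $Y$ if it meets $Y$. We call $Y$ a core if:

1. every live block has at least three quarters of its nodes in $Y$; and
2. for live siblings $I,I'$, every node of $Y\cap I$ has more than half of its edges to $I'$ ending in $Y$.

*Proof of (b).* Delete $A_j$, and then repeat the following until a core remains. If a live block violates condition 1, delete its remaining nodes. Otherwise, delete a node that violates condition 2.

Over the whole history, let $E=\sum_j|A_j|$, let $F$ count the deletions for condition 2, and let $X$ count all deletions. When a block is deleted, more than a quarter of its nodes are already gone. Each of them was counted in $E$ or $F$, or was deleted with a block of lower height. Induction on the height gives
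$$X\le4^h(E+F)=k^2(E+F).$$

Fix siblings $I,I'$, and consider the last time a node of $I$ is deleted for violating condition 2 toward $I'$. At that time the deleted set $B\subseteq I'$ has density at most $1/4$. All nodes deleted for this reason have at least half of their edges to $I'$ ending in $B$. By (E1), there are at most $16\mu^2|B|$ of them.

Summing over pairs gives $F\le16\mu^2khX$. So $k^2F\le16hk^{-3}X\le X/2$, and $X\le2k^2E$.

*Proof of (a).* We first prove a routing property. Let $I,I'$ be live siblings, let $S\subseteq Y\cap I$, and let $B$ be the set of neighbors of $S$ in $Y\cap I'$. By condition 2 and (E1), either $|B|>|I'|/4$ or $|B|\ge k|S|$.

So after passing through $h$ successive live siblings, forward or backward, a single node reaches more than a quarter of the last one. Together with (E2), this proves:

- **(R)** If at least $2h$ live siblings lie strictly between the siblings $I<I'$, then each node of $Y\cap I$ reaches each node of $Y\cap I'$ by a path in $Y$ with $2h+1$ arcs.

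Now let $v\in Y$ be any node but the first. Let $I(v)$ be the largest block in which $v$ is the first node of $Y$. It has an earlier live sibling. By condition 2, $v$ has a predecessor in $Y$ in the nearest such sibling. No node of $Y$ lies between that sibling and $v$, so the entry arc starts there.

Keep at least $|A|/h$ nodes of $A$ for which $I(v)$ has a common height $i$. These blocks are distinct. Inside each block of height $i+1$, number the live children consecutively. Keep only the nodes in children of the most populated residue class modulo $2h+2$. Repeat this selection at heights $i+2,\dots,h$.

At least $|A|/(h(2h+2)^h)$ nodes remain. For two consecutive remaining entry arcs, the head of the first and the tail of the second lie in siblings separated by at least $2h$ live siblings. Join them by (R). ∎

## Appendix C. Proof of Lemma IV.2

*Links.* Any $l$ of the vectors $b_0,\dots,b_l$ of a link are independent. For $l=2$ this follows from $b\cdot c\ne0$. For $l=3$, the four determinants are, up to sign,
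$$\|b\times c\|^2,\qquad \|b_2\|^2,\qquad (b\cdot c)\|b\times c\|^2,\qquad (b\cdot c)\|b_1\|^2.$$
So for any positions of its ends in $\mathbb R^l$, a link has a one-parameter affine family of placements, if edges of length zero are allowed for now. As the parameter varies, each relay moves, and any two relays move relative to each other.

*Gates.* Let $d\ge3$, and use coordinates $(P,Q,t)$ in the basis $a_1,a_2,a_3$. Give the source and each input anchor their own parameters $P,Q$. Set $t=1$ for the anchors that enter even-numbered gates of a chain, and $t=0$ for the others and for the source.

If a gate has inputs at $(P_1,Q_1,t)$ and $(P_2,Q_2,t)$, put
$$p_f=(P_2,Q_1,t),\qquad p_g=(P_2,Q_1,1-t).$$
The edges with vectors $a_1,a_2,a_3$ then have the required directions. The two inputs always share their value of $t$, because the chains have even length.

The parameter $Q_1$ identifies the chain, and $P_2$ identifies the gate within it. These two parameters belong to different ports. So the positions defined so far are distinct affine functions of the parameters.

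For $d=2$, simply put $p_{z_0}=t\mathbf x$, $p_f=p_{v_1}+t'o$ and $p_g=p_f+t''a_3$, each time with a new parameter.

*Other vertices.* Put $f'$ at $p_f+t\mathbf y$ and each breaker at $t\mathbf x$, with new parameters. Then place the links. Finally put each remaining anchor at $p_v+tq_e$, again with a new parameter. Use separate parameters for each copy.

All positions are now distinct affine functions. If the parameters are chosen uniformly from $\{1,\dots,n^2\}$, a given pair coincides with probability at most $n^{-2}$. So some choice makes all positions distinct. Place the base at affinely independent integer points of moderate size, in a hyperplane that misses all other vertices.

The edge vectors come from a fixed finite list of rational functions of $\kappa$ and $\Delta$. Hence all edge vectors and positions are rational, of moderate size, with a moderate common denominator. This proves the bounds on distances. It also shows that every nonsingular matrix of bounded size formed from these vectors has a moderate inverse.

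*The right inverse.* We solve $Ru=y$ for $\|y\|_\infty\le1$. First solve for the base, and then for each anchor. These displacements are moderate and can be moved to the right-hand side.

In each copy, the anchor edge of $z_1$ with vector $o$ determines $\sigma_{z_1}$. This is the only information about $z_1$ that another vertex reads. We can therefore solve for the other free vertices in order, through $z_2$, $z_0$ and the circuit. The remaining edges of $z_1$ then determine $u_{z_1}$.

Within a gate, the displacements are moderate linear functions of the input signals and the right-hand side. Here we use that the components of a port orthogonal to $S_v$ are fixed by its completing edges. The output signal is $\sum_i\beta_i\sigma_{v_i}$ plus a moderate error. Since $\beta_i\ge0$ and $\sum_i\beta_i=1$, these errors accumulate at most additively. All signals, and hence all displacements, are moderate. ∎

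## Appendix D. Proof of Lemma V.2

At a breaker $z$, let $a$ be the anchor edge with vector $o$, and let $b$ be its in-edge in the reference orientation. Choose $p^1$ close to $p^0$ so that $a$ and $b$ remain parallel at every breaker, while any $d$ edges at any other free vertex are independent. To do this, perturb all vertices generically except the anchors of the edges $a$, and put those on the appropriate lines.

Redefine the vectors $q_e$ to follow the perturbed edges, with $q_a=q_b$ at $p^1$. Let $\xi_z$ be a unit vector orthogonal to $q_b$ and to the completing edges of $z$. Its sign is chosen below. For small $\delta>0$, move the anchor of $a$ so that $q_a=q_b+\delta\xi_z$.

Fix a copy and a balanced orientation other than the reference one. Restrict $R$ and $\overrightarrow R$ to its edges and free vertices, and scale their rows to the vectors $q_e$. These matrices are square, and
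$$\operatorname{tr}L^{-1}=\sum_e\hat w_e^{-1}\,(R^{-1}\mathbf 1_e)\cdot(\overrightarrow R^{-1}\mathbf 1_e),\tag{9}$$
where $\mathbf 1_e$ is a coordinate vector. The matrix $R^{-1}$ is smooth at $\delta=0$.

The vector $\overrightarrow R^{-1}\mathbf 1_e$ is supported at the tail of $e$, where it belongs to the basis dual to the out-edges. By Lemma III.3, the out-edges of $z$ are $a$, $b$ and the completing edges. So these vectors stay bounded as $\delta\to0$, with two exceptions at each breaker. For $a$ we get $\xi_z/\delta$, and for $b$ we get $-\xi_z/\delta+O(1)$.

At $\delta=0$, consider $u=R^{-1}\mathbf 1_e$ with $e\in\{a,b\}$, and solve for it in the reference order. At the other breaker, the anchor edge makes the reading of the parallel in-edge zero. So all vertices after that breaker and before $z$ are at rest. Thus $u_z$ is orthogonal to the perturbed $c_0$ edge of $z$ and to its completing edges.

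For $e=b$ we also have $q_a\cdot u_z=0$, so $u_z=0$. For $e=a$ we have $q_a\cdot u_z=1$. At $p^0$ this vector is parallel to $o-o^\perp$, while $\xi_z$ is parallel to $o^\perp$. So $\xi_z\cdot u_z\ne0$ at $p^0$, and hence at $p^1$. Choose the sign of $\xi_z$ to make this product negative. The choice does not depend on the orientation or the gains.

Now (9) gives $\operatorname{tr}L^{-1}\le-c/\delta+O(1)$ as $\delta\to0$, with $c>0$. The constants here may depend on $\mathcal G$, $p^1$ and $K_0$. They are uniform over the finitely many copies and orientations, and over gains in $[1/K_0,1]$. Fix $\delta$ small enough that the trace is negative. By compactness, it stays negative on a neighborhood of the resulting configuration. ∎
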